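# Is RoPE to Blame? Limits, Near-Optimal Encodings, and Remedies for Long-Context Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-context failures of rotary position embedding (RoPE) have been traced to a conflict between keeping token preferences stable and telling positions apart. Whether a better encoding could remove this conflict has remained open. We determine the context-length limit for **all positional encodings that act through the query–key dot product**. We ask a head of dimension $d$ to prefer a relevant key to a distractor wherever the two lie, and to prefer a relevant key to a copy at least twice as far away. Let $\kappa$ be the content gap in units of the positional margin. For $\kappa\ge d$ and norms at most exponential in $d$, the longest context on which this is possible is

$$M_{\max}=\kappa^{\widetilde\Theta(d^{1/3})}.$$

If a sufficiently small fraction $\delta$ of comparisons may fail, the exponent becomes $d^{1/3}+\sqrt{d/\log(1/\delta)}$, again up to logarithmic factors in $d$. The upper bound allows arbitrary position-dependent vectors and needs no Gaussian approximation. An encoding built from Weierstrass functions attains it. When the content gap is polylogarithmic in the context length $M$, every such encoding needs dimension $(\log M)^{3-o(1)}$, and partial RoPE on a jittered geometric grid already achieves this. Per-channel decay, per-channel windows, and additive biases provably go further.

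## 1 Introduction

To report where a person is now, an attention head should prefer mentions of that person to unrelated tokens, and recent mentions to old ones. Most open language models supply the required positional information through RoPE (Su et al., 2024), whose rotations can also disturb content preferences (Barbero et al., 2025; Y. Du et al., 2026). Wu, Du, and Peng (2026) turn this tension into a context-length bound. Their theorem concerns a fully rotary head with geometric frequencies and frozen content vectors, and it assumes a Gaussian calibration of the scores. They conclude that a lasting solution will need new architectures and new ways of encoding position.

This raises a question that an analysis of rotations cannot settle: **how far could any encoding go?** Frequencies can be learned or frozen, absolute embeddings can be added, and earlier layers can write positional information into queries and keys. For such heads, elementary arguments leave a wide gap. A linear ramp supports about $\kappa$ positions, while a packing argument excludes only lengths exponential in $d$.

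We close this gap up to logarithmic factors in the exponent (§3.2). Semantic stability caps how far a score may fall with distance. Positional order requires it to keep falling at every scale. Together they force the head to contain exponentially many key differences that barely interfere with each other, and a $d$-dimensional space has limited room for such vectors (§3.1). Beyond the resulting limit, almost every query position fails.

The theory also shows which redesigns can help (§4). With a polylogarithmic content gap, replacing RoPE by another bounded encoding saves at most a power of $\log\log M$ in dimension. Decaying or masking individual channels raises the exponent from $d^{1/3}$ to order $d$.

## 2 Two Failure Modes of Any Head: Semantic Reversal and Order Failure

### 2.1 Background

**A Head as a Table of Vectors.** Let $M=2^J$ with $J\ge2$. A *head of dimension $d$* consists of arbitrary vectors $q_i,k_j^+,k_j^-\in\mathbb R^d$, for query positions $M<i\le 2M$ and key positions $1\le j\le 2M$. The vectors $k_j^+$ and $k_j^-$ represent a relevant token and a distractor placed at position $j$. Their scores at relative distance $m$ are

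$$S_i^\pm(m)=\langle q_i,k^\pm_{i-m}\rangle,\qquad 1\le m<M.$$

This covers RoPE with any frequencies, partial RoPE, absolute embeddings, and any positional features computed by earlier layers. Scores of later keys are masked and play no role.

We measure scores in units of the required positional margin. The head has *content gap* at most $\kappa$ and *norm* at most $R$ if

$$S_i^+(1)-S_i^-(1)\le\kappa,\qquad \|q_i\|\,\|k_j^\pm\|\le R\qquad\text{for all }i,j.$$

Thus $1/\kappa$ measures positional response relative to content. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

**Why Adjacent Response Is Not Enough.** The main theorem of Wu et al. asks for a noticeable score change between some two adjacent distances. Once an unrotated coordinate is available, this no longer limits context length: the margin $2+\cos m$ keeps changing and never reverses. Their Appendix B notes this effect of an unrotated anchor, and observes that the anchor cannot order near and far positions. We therefore require order at every scale, starting with the adjacent distances $1$ and $2$.

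### 2.2 Formal Definitions

Divide distances into octaves $O_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$, for $0\le\ell<J$.

**Semantic reversal (different tokens).** A distance $m'$ is *reversed* for query $i$ if

$$S_i^+(m')\le\max_m S_i^-(m).$$

Let $p_{\rm rev}(i,\ell)$ be the fraction of reversed distances in $O_\ell$.

**Order failure (same token).** A pair of distances with $m'\ge2m$ *fails* for query $i$ if

$$S_i^+(m)<S_i^+(m')+1.$$

For $\ell\ge1$, let $p_{\rm ord}(i,\ell)$ be the failing fraction of the pairs with $m'\in O_\ell$ and $1\le m\le m'/2$.

A query is *$\delta$-reliable* if both fractions are at most $\delta$ in every octave. A head is *$\delta$-reliable* if at least half of its queries are. We write $M_{\max}$ for the largest $M$ admitting a $\delta$-reliable head with dimension $d$, content gap at most $\kappa$, and norm at most $R$.

## 3 A Theory for All Encodings: Dimension and Content Gap Determine Context Length

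### 3.1 Interference Under a Causal Mask

Call vectors $(y_t,x_t)_{t=1}^N$ in $\mathbb R^d$ an *$\varepsilon$-triangular system* if

$$\langle y_t,x_t\rangle=1,\qquad|\langle y_t,x_s\rangle|\le\varepsilon\quad\text{for all }s<t.$$

Its *norm* is $\max_t\|y_t\|\cdot\max_s\|x_s\|$. Nothing is required for $s>t$, which reflects the causal mask.

**Proposition 1 (Causal interference bound).** *Let an $\varepsilon$-triangular system have length $N$ and norm at most $\rho$. For every integer $r\ge1$ with $N\varepsilon^{2r}\le1$,*

$$N\le\frac52\binom{d+r-1}{r}\log\left(1+N\rho^{2r}\right).$$

The proof is in Appendix B.1. After taking $r$-th roots, the norm enters through roughly $(\log\rho)^{1/r}$. This is why even exponentially large vectors do not help.

### 3.2 The Tradeoff Fixes the Context Length

Define

$$\Gamma(d,\delta)=d^{1/3}+\sqrt{\frac{d}{\log(1/\delta)}},\qquad\Gamma(d,0)=d^{1/3}.$$

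**Theorem 1 (Context-length law for dot-product attention).** *Let $d\ge C$, $\;d\le\kappa\le R\le e^d$, and $0\le\delta\le d^{-100\log\log R}$. Then*

$$\frac{c\,\Gamma(d,\delta)}{(\log d)^{2/3}}\;\le\;\frac{\log M_{\max}}{\log\kappa}\;\le\;C\,\Gamma(d,\delta)\,(\log d)^{1/2}.$$

*For $\delta=0$ the upper bound improves to $C(d\log d)^{1/3}$. Both upper bounds hold for every $\kappa\ge3$.*

Appendix A states the two halves precisely. At the lower bound, one head serves every query position. Above the upper bound, no head serves even a $1/d$ fraction of them.

**Where the Exponent Comes From.** Take $\delta=0$ and suppose $\log M=w\log\kappa$. The drop $S_i^+(1)-S_i^+(m)$ rises from at least $1$ to at most $\kappa$. Hence there is a stretch of about $w$ octaves over which it only doubles, and a typical octave in this stretch contributes a $1/w$ share.

Consider two keys whose separation is the shortest distance in the stretch. A query just after them sees a score difference equal to the whole drop accumulated so far. A much later query in the stretch sees them at nearly the same distance, so it sees only about $1/w$ of that difference. The stretch contains $2^{\Omega(w)}$ such pairs. They give a triangular system with $\varepsilon\approx1/w$, and Proposition 1 forces $d\gtrsim w^3/\log w$.

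The main difficulty is that each query can have its own steep octaves, where the interference is large. We handle this by coloring positions so that two positions of the same color are never separated by a steep distance.

**An Encoding That Attains the Limit.** We map position $t$ to a point $X(t)$ with $\|X(t)-X(s)\|^2$ nearly proportional to $|t-s|^\alpha$, for a small $\alpha$, and score by negative squared distance. Each coordinate pair of $X$ is a Weierstrass function. It carries a whole geometric sequence of frequencies where RoPE carries one, so the same coordinates are reused at widely separated scales.

**Scope.** The upper bound uses the distractor only to cap the drop $S_i^+(1)-S_i^+(m)$. It therefore also applies to the actual score table of any head, in any layer and on any input, with $\kappa$ a bound on that drop. It does not exclude multi-layer algorithms that avoid ranking by distance, for example by first counting earlier mentions.

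## 4 Reaching and Escaping the Limit

### 4.1 RoPE Is Nearly Optimal at Small Content Gaps

An error-free query loses at least one unit of score per octave, so every scoring rule needs $\kappa>\log_2M-1$. RoPE can work within a constant factor of this smallest possible gap.

**Proposition 2 (Rotary construction).** *Let $B=4M$ and $h\ge C\log^3M$. There are $u_n\in[0,1]$ such that some head with rotary frequencies*

$$\omega_n=B^{-(n+u_n)/h},\qquad 0\le n<h,$$

*and one unrotated coordinate makes every query $0$-reliable. Its content gap is $72\log B$ and its norm is at most $108\log B$.*

**Corollary 1 (The dimension every encoding needs).** *Fix $A\ge2$ and let $M$ be large. Every $0$-reliable head with $\kappa\le(\log M)^A$ and $R\le M^A$ has*

$$d\ \ge\ c_A\,\frac{\log^3M}{(\log\log M)^4},$$

*where $c_A>0$ depends only on $A$. The same bound holds for any head of norm at most $M^A$ whose scores $S_i^+(m)$ are within $1/4$ of $-\log m$, up to a constant for each query.*

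The second statement bounds the cost of folding a logarithmic distance bias into queries and keys. Rescaling or freezing frequencies, as Wu et al. propose, can improve a particular trained head. The result is still a table of vectors, so Theorem 1 continues to apply.

### 4.2 Three Mechanisms That Go Further

**Proposition 3 (Decay, windows, and biases).** *Let $h\ge2$, $d=2h+1$, and $\kappa\ge36h$. With content gap $\kappa$, every query can be made $0$-reliable in each of the following cases.*

1. *Channels decay exponentially with distance, and $M\le(\kappa/9h)^{h/2}$.*
2. *Each rotary channel is masked after a quarter of its period, and $M\le(\kappa/9h)^{h/2}$.*
3. *The bias $-\log_2m$ is added to the score, and $M\le2^\kappa$.*

For $\kappa\ge d^2$ and large $d$, the first two lengths are $\kappa^{\Omega(d)}$. Exponential decay can be written as a dot product, but with norms growing exponentially in position. Some bound on $R$ is therefore necessary in Theorem 1.

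## 5 Related Work

**Theory of RoPE.** Xu et al. (2024) and Liu (2026) relate context length to the rotary base. Barbero et al. (2025), Y. Du et al. (2026), and Wu et al. (2026) analyze conflicts between content and position. Zilberman and Rosset (2026) show that rotary scores keep fluctuating at long range, and Guo et al. (2026) show that they give no placement-independent recency margin. These results concern rotary scores. Ours covers all bounded dot-product scores under a stronger positional requirement than that of Wu et al., so neither main theorem implies the other.

**Other positional mechanisms.** Han et al. (2026) study which positional targets a given feature map can realize. Lian (2026) shows that no fixed finite-dimensional representation of translations has an asymptotically logarithmic kernel. Corollary 1 gives a quantitative finite-window obstruction without translation invariance. The mechanisms in Proposition 3 are simple versions of xPos (Sun et al., 2023), WavePrune (G. Du et al., 2026), and KERPLE (Chi et al., 2022). WavePrune itself masks after a full period.

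**Mathematical tools.** Proposition 1 combines Alon's (2009) use of entrywise powers for perturbed identity matrices with the elliptical potential argument (Abbasi-Yadkori et al., 2011). Triangular systems are close to the sequences defining eluder dimension (Russo and Van Roy, 2013). The main new step is extracting such a system from an attention head.

Our curve uses the Weierstrass–Mandelbrot function (Berry and Lewis, 1980). It follows the idea of reusing coordinates across scales from snowflake embeddings (Assouad, 1983; Gottlieb and Krauthgamer, 2011). Proposition 2 is a random Fourier feature argument (Rahimi and Recht, 2007), applied to the logarithmic shape of sinusoidal inner products observed by Chi et al. (2023).

## 6 Conclusion

The conflict between semantic stability and positional order belongs to bounded dot-product attention as a whole. We determined the context length it permits up to logarithmic factors in the exponent. RoPE is nearly optimal at small content gaps, and decay, windows, and biases go beyond the limit.

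The law is asymptotic. Our constants are not optimized and give no useful numerical limit at current head sizes. The logarithmic gap in Theorem 1 remains open, as does the case of a constant per-comparison error $\delta$.

---

# Appendix

## A Formal Theory for the Main Results

### A.1 The Profile of a Reliable Query

For query $i$, define the drop

$$f_i(m)=S_i^+(1)-S_i^+(m).$$

A pair $(m,m')$ with $m'\ge2m$ fails exactly when $f_i(m')<f_i(m)+1$.

Put $\ell_*=\lfloor(J-1)/2\rfloor$. For $0\le\ell\le\ell_*$, let $F_\ell(i)$ be a median of $f_i$ on $O_{2\ell}=[4^\ell,2\cdot4^\ell)$. Thus at least half of these values are at least $F_\ell(i)$, and at least half are at most $F_\ell(i)$. We omit $i$ when it is clear.

For $0\le\ell\le\ell_*-3$, put $I_\ell=[4^{\ell+1},8\cdot4^{\ell+1})$. Call $m\in I_\ell$ *exceptional at level $\ell$* if $f_i(m)\notin[F_\ell,F_{\ell+3}]$.

**Lemma A.1 (Median profile).** *If query $i$ is $\delta$-reliable with $\delta<1/16$, then*

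$$1\le F_1\le F_2\le\dots\le F_{\ell_*}\le\kappa,$$

*and at most $2^{10}\delta4^\ell$ distances are exceptional at level $\ell$.*

### A.2 Reliable Heads Contain Triangular Systems

**Lemma A.2 (Extraction).** *Let $\kappa\ge3$, let $w\ge2$ be an integer, and let $0<\varepsilon\le30/w$. Put $n=\lceil120\log\kappa/\varepsilon\rceil$, and assume*

$$\delta\le2^{-4w-10},\qquad J\ge2(n+w)+5.$$

*Suppose a head has content gap at most $\kappa$, norm at most $R$, and at least $\gamma M$ queries that are $\delta$-reliable. Then $\mathbb R^d$ contains an $\varepsilon$-triangular system of norm at most $2R$ and length at least $\gamma2^{w/2}/8$.*

### A.3 Precise Context-Length Theorems

**Theorem A.3 (Almost every query fails).** *Let $d\ge128$, $\kappa\ge3$, and $d\le R\le e^d$. Let $r$ be an integer with $1\le r\le(d/\log^2d)^{1/3}$, and let $\delta\le d^{-50r}$. If*

$$\log_2M\ \ge\ 3000\,\sqrt{d/r}\;(\log R)^{1/(2r)}\,\log\kappa,$$

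*then every head with these parameters has fewer than $d^{-r}M$ queries that are $\delta$-reliable.*

The choice $r=1$ extends the limit to all $\delta\le d^{-50}$, at the cost of a factor $\sqrt{\log R}$.

**Theorem A.4 (Weierstrass encoding).** *Let $d\ge C$, $\;d\le\kappa\le e^d$, and $0\le\delta\le1/d$. There is a head of dimension $d$, with content gap and norm at most $\kappa$, in which every query is $\delta$-reliable, no distance is reversed, and*

$$\log M\ \ge\ c\log\kappa\cdot\max\left\{\Big(\frac d{\log^2d}\Big)^{1/3},\ \sqrt{\frac d{\log d\,\log(1/\delta)}}\right\}.$$

## B Proofs of the Theoretical Results

### B.1 Proof of Proposition 1

Rescale so that $\|y_t\|\le1$ and $\|x_t\|\le\rho$ for all $t$. The tensors $\eta_t=y_t^{\otimes r}$ and $\xi_t=x_t^{\otimes r}$ lie in the space of symmetric tensors, which has dimension $D=\binom{d+r-1}r$. On this space define

$$V_t=I+\sum_{s\le t}\xi_s\xi_s^\top.$$

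Since $\langle\eta_t,\xi_s\rangle=\langle y_t,x_s\rangle^r$, we have $\eta_t^\top V_{t-1}\eta_t\le1+N\varepsilon^{2r}\le2$. By Cauchy–Schwarz,

$$1=\langle\eta_t,\xi_t\rangle^2\le2\,\xi_t^\top V_{t-1}^{-1}\xi_t.$$

Hence

$$\det V_t=(1+\xi_t^\top V_{t-1}^{-1}\xi_t)\det V_{t-1}\ge\tfrac32\det V_{t-1}.$$

Every eigenvalue of $V_N$ is at most $1+N\rho^{2r}$, so $(3/2)^N\le(1+N\rho^{2r})^D$. The claim follows from $1/\log(3/2)<5/2$. ∎

### B.2 Proof of Lemma A.1

There are at most $4^p$ pairs whose far member lies in $O_p$. At most $\delta4^p$ of them fail.

Suppose $F_{\ell+1}<F_\ell+1$. Then every $m\in O_{2\ell}$ with $f_i(m)\ge F_\ell$ fails against every $m'\in O_{2\ell+2}$ with $f_i(m')\le F_{\ell+1}$. This gives at least $4^\ell4^{\ell+1}/4=4^{2\ell}$ failing pairs, which exceeds $\delta4^{2\ell+2}$. So $F_{\ell+1}\ge F_\ell+1$. Since $F_0=f_i(1)=0$, we get $F_1\ge1$.

More than half of $O_{2\ell}$ is unreversed, so some unreversed $m'$ has $f_i(m')\ge F_\ell$. It satisfies $S_i^+(m')>S_i^-(1)\ge S_i^+(1)-\kappa$. Thus $F_\ell\le\kappa$.

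Now note that $I_\ell=O_{2\ell+2}\cup O_{2\ell+3}\cup O_{2\ell+4}$, and count the two kinds of exceptional distance.

- If $m\in I_\ell$ has $f_i(m)<F_\ell$, it is the far member of at least $4^\ell/2$ failing pairs, with near members in $O_{2\ell}$. At most $(16+64+256)\delta4^{2\ell}$ failing pairs have their far member in $I_\ell$. So there are at most $672\,\delta4^\ell$ such $m$.
- If $m\in I_\ell$ has $f_i(m)>F_{\ell+3}$, then since $2m<4^{\ell+3}$, it is the near member of at least $4^{\ell+3}/2$ failing pairs with far members in $O_{2\ell+6}$. At most $\delta4^{2\ell+6}$ of those pairs fail. So there are at most $128\,\delta4^\ell$ such $m$.

The total is at most $800\,\delta4^\ell\le2^{10}\delta4^\ell$. ∎

### B.3 Proof of Lemma A.2

We first find a stretch of scales on which many profiles are flat. We then sample key pairs that avoid exceptional distances, and finally remove steep distances by coloring. The assumption on $J$ gives $\ell_*\ge n+w+2$, so every level used below is defined.

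**Step 1: A flat stretch.** For a reliable query, Lemma A.1 gives

$$\sum_{L=1}^n\log\frac{F_{L+w+2}}{F_L}\le(w+2)\log\kappa\le2w\log\kappa,$$

because each nonnegative increment $\log(F_{\ell+1}/F_\ell)$ is counted at most $w+2$ times. At least half of the terms are therefore at most

$$4w\log\kappa/n\le w\varepsilon/30\le1.$$

Average over queries and use $e^x\le1+2x$ on $[0,1]$. We obtain one level $L\le n$ and a set $\mathcal G$ of at least $\gamma M/2$ reliable queries such that

$$F_{L+w+2}(i)-F_L(i)\le\frac{w\varepsilon}{15}F_L(i)\qquad(i\in\mathcal G).$$

For $i\in\mathcal G$, define the set of steep levels

$$\mathcal B(i)=\{0\le b<w:\ F_{L+b+3}(i)-F_{L+b}(i)>\varepsilon F_L(i)\}.$$

The $w$ differences in this definition are nonnegative and sum to at most $3(F_{L+w+2}-F_L)$. Hence $|\mathcal B(i)|\le w/5$.

**Step 2: Sampling key pairs.** Put $T=4^L$ and cut the query positions into consecutive cells of length $T$. Since $8T4^w$ divides $M$, the cells can be partitioned into groups of $4^w$ cells whose starting points are spaced $8T$ apart. Choose a group $\mathcal C_0,\dots,\mathcal C_{4^w-1}$, listed from left to right, in which $\mathcal G$ has density at least $\gamma/2$.

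Draw $i_t\in\mathcal C_t$ and $a_t\in O_{2L}$ uniformly and independently, and set

$$x_t=k^+_{i_t-1}-k^+_{i_t-a_t}.$$

Then $\langle q_{i_t},x_t\rangle=f_{i_t}(a_t)$. For $s<t$,

$$\langle q_{i_t},x_s\rangle=f_{i_t}(i_t-i_s+a_s)-f_{i_t}(i_t-i_s+1).\tag{1}$$

Define $b=b(s,t)\in\{0,\dots,w-1\}$ by $4^b\le t-s<4^{b+1}$. Both distances in (1) lie between $8T(t-s)-T$ and $8T(t-s)+3T$. They therefore belong to $I_{L+b}=[4T4^b,32T4^b)$.

Call $t$ *usable* if the following three conditions hold:

1. $i_t\in\mathcal G$.
2. $f_{i_t}(a_t)\ge F_L(i_t)$.
3. For every $s<t$, neither distance in (1) is exceptional for $i_t$ at level $L+b(s,t)$.

Given $i_t\in\mathcal G$, the second condition has probability at least $1/2$. Given also $a_t$ and $a_s$, each distance in (1) is uniform on $T$ values. By Lemma A.1, it is exceptional with probability at most

$$2^{10}\delta4^{L+b}/T\le2^{10}\delta4^{w-1}.$$

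There are fewer than $2\cdot4^w$ such distances, so the third condition fails with conditional probability at most $2^9\delta16^w\le1/2$. The expected number of usable indices is thus at least $\gamma4^w/8$. Fix an outcome with at least this many.

**Step 3: Coloring.** Give each usable $t$ the color

$$\Big(\mathcal B(i_t),\ \big(\lfloor t/4^b\rfloor\bmod5\big)_{b\in\mathcal B(i_t)}\Big).$$

There are at most $2^w5^{w/5}\le2^{3w/2}$ colors, so some color class has at least $\gamma2^{w/2}/8$ members.

Let $s<t$ lie in this class, and put $b=b(s,t)$. The difference $\lfloor t/4^b\rfloor-\lfloor s/4^b\rfloor$ lies in $\{1,2,3,4\}$ and is nonzero modulo $5$. Since the colors agree, $b\notin\mathcal B(i_t)$. By (1) and usability,

$$|\langle q_{i_t},x_s\rangle|\le F_{L+b+3}(i_t)-F_{L+b}(i_t)\le\varepsilon F_L(i_t)\le\varepsilon f_{i_t}(a_t).$$

Set $y_t=q_{i_t}/f_{i_t}(a_t)$. The pairs $(y_t,x_t)$ in the class form an $\varepsilon$-triangular system. Its norm is at most $2R$ because $f_{i_t}(a_t)\ge F_L(i_t)\ge1$. ∎

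### B.4 Proof of Theorem A.3

Suppose at least $d^{-r}M$ queries are reliable. Set

$$\Lambda=\sqrt{d/r}\,(\log R)^{1/(2r)},\qquad E=\lceil11\Lambda\rceil,\qquad\varepsilon=1/E,\qquad w=\lceil12r\log_2d\rceil.$$

Since $1\le\Lambda\le d$, we have $11\le E\le12\Lambda\le d^2$. We check the hypotheses of Lemma A.2.

- The bound on $r$ gives $r\log d\le\sqrt{d/r}\le\Lambda$. So $w\le18r\log d\le2E$, and $\varepsilon\le30/w$.
- Since $d^2\ge2^{14}$, we have $2^{-4w-10}\ge2^{-14}d^{-48r}\ge d^{-50r}\ge\delta$.
- Finally, $2(n+w)+5\le240E\log\kappa+4E+7\le245E\log\kappa\le J$.

The lemma yields a triangular system of length at least $d^{5r}/8\ge d^{4r}\ge E^{2r}$. Keep its first $N=E^{2r}$ pairs and apply Proposition 1 with $\rho=2R$. Using $4ER\le R^4$, $\binom{d+r-1}r\le(2ed/r)^r$, and $20r\le20^r$, we obtain

$$E^{2r}\le5r\binom{d+r-1}r\log(4ER)\le\Big(\frac{40ed}r\Big)^r\log R=(40e\Lambda^2)^r.$$

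This contradicts $E\ge11\Lambda$, since $40e<121$. ∎

### B.5 Proof of Theorem A.4

We estimate the increments of one Weierstrass function, average over independent copies, and convert the resulting curve into a head.

Let $h=\lfloor(d-1)/2\rfloor$. Let $1/\alpha$ be $c_0$ times the maximum in the theorem, where $c_0\le1$ is a small absolute constant. Then $1/\alpha\le\sqrt d$, and $\alpha$ is as small as we wish once $d$ is large. Put

$$P=8\alpha^{-1}\log(1/\alpha),\qquad\text{so that }e^{-\alpha P/4}=\alpha^2.$$

Let $M$ be the largest power of two with $M^\alpha\le\kappa^{1/4}$. Then $\log M\ge\log\kappa/(5\alpha)$, as required. We will use the following consequence of the second mean value theorem:

$$\Big|\int_a^b\frac{\cos x}x\,dx\Big|\le\frac2a\qquad(0<a<b).\tag{2}$$

**Step 1: One coordinate pair.** For $u\in[0,P)$, define

$$W_u(t)=\sum_{p\in\mathbb Z}e^{-\alpha(u+pP)/2}\Big(\exp\big(\mathrm i\,t\,e^{u+pP}\big)-1\Big).$$

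If $t-s=m>0$, the $p$-th term of $W_u(t)-W_u(s)$ has modulus $m^{\alpha/2}G(u+\log m+pP)$, where

$$G(v)=e^{-\alpha v/2}\,|\exp(\mathrm ie^v)-1|\le2e^{-\alpha|v|/2}.$$

In particular, the series converges absolutely. Exactly one of the arguments $u+\log m+pP$ lies in $[-P/2,P/2)$. The values of $G$ at the others sum to at most $4\alpha^2/(1-\alpha^4)\le5\alpha^2$.

Let $\psi$ be the $P$-periodic function equal to $G^2$ on $[-P/2,P/2)$. It takes values in $[0,4]$, and uniformly in $u,s,t$,

$$|W_u(t)-W_u(s)|^2=m^\alpha\big(\psi(u+\log m)+O(\alpha^2)\big)\le9m^\alpha.\tag{3}$$

By (2), the mean $\mu$ of $\psi$ satisfies

$$\mu\ge\frac1{eP}\int_0^{1/\alpha}(2-2\cos e^v)\,dv\ge\frac2{eP}\Big(\frac1\alpha-2\Big)\ge\frac1{16\log(1/\alpha)}.$$

So errors of size $O(\alpha^2)$ are negligible compared with $\alpha\mu$.

**Step 2: Averaging.** Draw $u_1,\dots,u_h$ independently and uniformly from $[0,P)$. Define

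$$X(t)=h^{-1/2}\big(W_{u_n}(t)\big)_{n\le h}\in\mathbb R^{2h},\qquad\Psi(v)=\frac1h\sum_{n=1}^h\psi(u_n+v).$$

Call $m$ *regular* if $|\Psi(\log m)-\mu|\le\alpha\mu/15$. By (3), a regular $m$ satisfies, for every $t$,

$$\Big|\,\|X(t)-X(t-m)\|^2-\mu m^\alpha\Big|\le\frac\alpha{10}\,\mu m^\alpha.\tag{4}$$

For fixed $v$, the multiplicative Chernoff bound gives

$$\mathbb P\big[|\Psi(v)-\mu|>\alpha\mu/20\big]\le\tau:=2\exp\Big(-\frac{c\,h\alpha^2}{\log(1/\alpha)}\Big).\tag{5}$$

Suppose the first term attains the maximum in the theorem. Then the exponent in (5) has magnitude at least a constant times $P/c_0^3$, so $e^{2P}\tau<1$ for small $c_0$. Cover one period by a grid with spacing at most $e^{-P}$ and at most $e^{2P}$ points. Some outcome avoids the event in (5) at every grid point. The function $\psi$ has derivative at most $3e^{P/2}$ in absolute value, apart from one jump per period of size at most $4\alpha^4$. Thus $\Psi$ varies by $O(\alpha^2)$ between grid points, and every distance is regular.

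Otherwise the second term attains the maximum, and $\delta>0$. Since $J\le d^2$ and $\delta\le1/d$, a small $c_0$ gives $2J\tau\le\delta$. Each pair $(m,m')$ contains an irregular distance with probability at most $2\tau$. The fractions of such pairs, summed over octaves, therefore have expectation at most $\delta$.

In either case, we can fix an outcome in which at most a $\delta$ fraction of the pairs in each octave contain an irregular distance.

**Step 3: The head.** Put $\beta=3/(\alpha\mu)=O(\sqrt d\log d)$ and define

$$q_i=\beta\,(2X(i),-1),\qquad k_j^+=(X(j),\|X(j)\|^2),\qquad k_j^-=k_j^++(0,10M^\alpha),$$

padded with a zero if $d$ is even. Then

$$S_i^+(m)=\beta\|X(i)\|^2-\beta\|X(i)-X(i-m)\|^2,\qquad S_i^-(m)=S_i^+(m)-10\beta M^\alpha.$$

By (3), $S_i^+$ varies by at most $9\beta M^\alpha$, so no distance is reversed. If $m$ and $m'\ge2m$ are regular, (4) gives

$$S_i^+(m)-S_i^+(m')\ge\beta\mu m^\alpha\Big[2^\alpha\Big(1-\frac\alpha{10}\Big)-\Big(1+\frac\alpha{10}\Big)\Big]\ge\frac{\beta\mu\alpha}3=1.$$

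Every query is therefore $\delta$-reliable.

Finally, $X(0)=0$ and (3) give $\|X(t)\|\le3t^{\alpha/2}$. The content gap and the norm are both

$$O(\beta M^{3\alpha/2})=O(\kappa^{3/8}\sqrt d\log d).$$

This is at most $\kappa$ for large $d$, because $\kappa\ge d$. ∎

### B.6 Proof of Theorem 1

The lower bound follows from Theorem A.4, since $R\ge\kappa$. For the upper bound, apply Theorem A.3 with

$$r=\left\lfloor\min\left\{\Big(\frac d{\log^2d}\Big)^{1/3},\ \frac{\log(1/\delta)}{50\log d}\right\}\right\rfloor,$$

where the second entry is infinite if $\delta=0$. For large $d$, both entries are at least $2\log\log R\ge2$. Hence $r$ is at least half of the minimum, and $(\log R)^{1/(2r)}\le\sqrt e$. This gives

$$\frac{\log M_{\max}}{\log\kappa}\le C\sqrt{d/r}\le C'\left[(d\log d)^{1/3}+\sqrt{\frac{d\log d}{\log(1/\delta)}}\right],$$

which implies both stated upper bounds. ∎

### B.7 Proof of Proposition 2

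Draw the $u_n$ independently and uniformly from $[0,1]$, and put $K(m)=h^{-1}\sum_n\cos(m\omega_n)$. Then $\mathbb EK(m)=\int_0^1\cos(mB^{-v})\,dv$. For $1\le m$ and $2m\le m'<M$, a change of variables gives

$$\log B\cdot\mathbb E[K(m)-K(m')]=\int_{m/B}^{m'/B}\frac{\cos x}x\,dx-\int_m^{m'}\frac{\cos x}x\,dx.$$

The first integral is at least $\cos(1/4)\log2>0.671$. Split the second at $\pi/2$ and $3\pi/2$. Its three parts are at most $1-\sin1$, $0$, and, by (2), $4/(3\pi)$. Their sum is below $0.584$. Hence

$$\mathbb E[K(m)-K(m')]\ge\frac1{12\log B}.$$

By Hoeffding's inequality, $K(m)-K(m')<1/(24\log B)$ has probability at most $\exp(-h/(4608\log^2B))$. For $h\ge C\log^3M$, some outcome avoids this event for all of the fewer than $M^2$ pairs.

Put $\beta=24\log B$ and $Z(t)=h^{-1/2}(e^{\mathrm it\omega_n})_n$, which is RoPE applied to a fixed unit vector. Take

$$q_i=\beta(Z(i),1),\qquad k_j^+=(Z(j),0),\qquad k_j^-=(Z(j),-3).$$

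Then $S_i^+=\beta K$ and $S_i^-=\beta K-3\beta$. No pair fails, and no distance is reversed because $|K|\le1$. The content gap is $3\beta$, and the norm is $\sqrt{20}\,\beta\le108\log B$. ∎

### B.8 Proof of Corollary 1

Suppose $d\le d_0:=\lfloor c_A\log^3M/(\log\log M)^4\rfloor$. Pad the vectors to dimension $d_0$. For large $M$, the norm is at most $e^{d_0}$. Theorem 1 with $\delta=0$ then gives

$$\log M\le C(d_0\log d_0)^{1/3}A\log\log M\le CA(3c_A)^{1/3}\log M.$$

This is false for sufficiently small $c_A$.

For the second statement, multiply the queries by $6$. Since $6(\log2-1/2)>1$, no pair fails, and each query's scores vary by at most $6\log M+3$. Rescale so that $\max_i\|q_i\|=1$, and use one extra coordinate to define a distractor scoring $6\log M+4$ below the relevant key. The resulting head is $0$-reliable, and the first statement applies with $A+1$ in place of $A$. ∎

### B.9 Proof of Proposition 3

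In each case, one content coordinate sets $S^-=S^+-\kappa$.

For the first two cases, let $Q=\sqrt{\kappa/(9h)}\ge2$ and

$$S^+(m)=8Q^2\sum_{n=1}^h\phi(m/Q^n).$$

Here $\phi(x)=e^{-x}$ for decay, and $\phi(x)=\cos(\pi x/4)\mathbf 1_{\{x\le2\}}$ for windows. Both functions are nonincreasing on $[0,\infty)$ with values in $[0,1]$. Both satisfy $\phi(x)-\phi(2x)\ge x^2/8$ on $(0,1]$, because

$$e^{-x}-e^{-2x}\ge xe^{-2},\qquad 2\sin\frac{3\pi x}8\,\sin\frac{\pi x}8\ge\frac{3x^2}8.$$

For each $1\le m<Q^h$, some $n$ has $m/Q^n\in[1/Q,1]$. That term alone gives $S^+(m)-S^+(m')\ge1$ for all $m'\ge2m$, and the other terms contribute nonnegatively. The range of $S^+$ is at most $8Q^2h<\kappa$, so no distance is reversed.

For the third case, $S^+(m)=-\log_2m$ drops by at least $1$ whenever the distance doubles. Its range is less than $\log_2M\le\kappa$. ∎
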